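# A noise-heated collective oscillator in two spiking networks balanced by synaptic depression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Politi and Torcini proposed that short-term depression can balance a spiking network without strong external currents. We ask whether such a network also cancels its own finite-size noise. We prove that it does not, in two models with instantaneous pulses in which inhibition acts most strongly on the inhibitory population. The first is their random network of phase oscillators with a type-I response curve, started from a smooth balanced state that is independent of the graph and has a spread of synaptic efficacies. For $N^{-1/4}\ll t\le 1/\ln N$, its population rate oscillates with a frequency proportional to $N^{1/4}$ and a Rayleigh amplitude of order $\sqrt t$. Under global coupling the fluctuations reach order one. The second is a globally coupled network of Poisson neurons with exponential gain. Here the oscillation energy converges, on every bounded time interval, to an explicit diffusion. Weak external currents enter its stationary law as an inverse temperature.

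**The average activity of many weakly correlated neurons is expected to become quieter as their number grows. Classical balanced networks keep this property despite their strong synapses, because inhibition cancels the fluctuations of excitation. When balance is produced by synaptic depression, one component of the noise is out of the reach of inhibition: different spikes carry different amounts of transmitter. We show, in two models with fast synapses, that this component heats a collective oscillator and makes the fluctuations far larger than the central limit theorem suggests.**

In a large ensemble of weakly coupled units, finite-size noise is normally of order $N^{-1/2}$. A damped resonance can amplify it by a constant factor [1]. Macroscopic fluctuations of microscopic origin have been found in rate networks whose connectivity is suitably tuned or structured [2,3].

Balanced networks [4] have couplings of order $N^{-1/2}$, so their shared input noise is a priori of order one. With external currents of order $\sqrt N$, recurrent feedback removes this noise and an asynchronous state results [5]. Rigorous large-size results for models of balance can be found in [6,7].

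Politi and Torcini [8] replaced the strong currents by short-term depression (STD) of the excitatory-to-excitatory synapses. Their simulations, up to $N=128000$, show population fluctuations decreasing as $N^{-1/2}$. Angulo-Garcia and Torcini [9] developed the theory for rate neurons. They found a fixed point that remains stable to homogeneous perturbations at very large $N$, and a cancellation of input correlations in the chaotic phase. Their model has no spikes, and hence no shot noise.

For spiking networks with STD and couplings of order $1/N$, mean-field stability is treated rigorously in [10]. The variance of the efficacies enters the finite-size noise in the mesoscopic equations of [11,12]. With that scaling the noise vanishes as $N\to\infty$.

In this paper we show that, under the conditions summarized in the abstract, the mechanism of [8] amplifies this noise without any tuning. The underlying oscillator is, up to a change of time, the Toda oscillator known from laser physics [13]. A collective frequency growing as the fourth root of the in-degree also occurs in strongly driven inhibitory networks [14], by a different mechanism. Our method is stochastic averaging [15].

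***The model.*** There are $N$ excitatory and $N$ inhibitory neurons. Each edge leaving an excitatory (inhibitory) neuron is present independently with fixed probability $p^e>0$ ($p^i>0$). The efficacy $x\in[0,1]$ of an excitatory neuron recovers as $\dot x=\gamma(1-x)$, where $\gamma=1/\tau_d$. Just after each spike of that neuron, it is multiplied by $1-u$, with $0<u<1$.

An excitatory spike delivers a kick $\delta=g^e_ex/\sqrt{p^eN}$ to its excitatory targets and $\delta=g^i_e/\sqrt{p^eN}$ to its inhibitory targets. An inhibitory spike delivers $\delta=-g^a_i/\sqrt{p^iN}$ to its targets in population $a$. All four couplings are positive. We put $\beta^a_e=g^a_e\sqrt{p^e}$ and $\beta^a_i=g^a_i\sqrt{p^i}$, and assume throughout that

$$\theta=\frac{g^e_ig^i_e}{g^e_eg^i_i}<1,\qquad \kappa=\frac{g^e_i}{g^i_i}<1 .$$

In [8], $\theta=\kappa=1/4$. We write $Y^a(t)$ for the sum of the mean kicks $p\,\delta$ delivered to population $a$ up to time $t$, where $p$ is the connection probability of the emitting neuron.

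*(O) Phase oscillators.* The phase $\phi\le1$ advances at speed $\omega$. At $\phi=1$ the neuron fires and is reset to $0$. A kick maps $\phi$ to $\Phi_\delta(\phi)$, where $\Phi$ is the flow of the vector field $GZ(\phi)$. This is the model of [8] with pulses of vanishing width. We assume that $Z$ is smooth, that it is bounded together with each derivative, and that

$$Z(1)=Z''(1)=0,\qquad z:=-GZ'(1)>0 .$$

The main response curve of [8], $Z_{\rm I}=12(1-\phi)/[5+(2-2\phi)^6]$, qualifies, with $z=12G/5$.

*(P) Poisson neurons.* Here $p^e=p^i=1$ and $z>0$. Each neuron of population $a$ fires with intensity $e^{h_a}$, where

$$dh_a=(I_a-h_a)\,dt/\tau_m+z\,dY^a .$$

The external currents $I_a$ do not depend on $N$.

In both models we use the constants

$$\varepsilon=N^{-1/4},\qquad k=\frac{\kappa}{1-\kappa},\qquad b=\frac{z\beta^e_e}{1-\kappa},\qquad c=\gamma(1-\theta).$$

The observable is the excitatory population rate in a short bin,

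$$\hat\nu(t)=N^{-1/2}\,\#\{\text{excitatory spikes in }(t,t+N^{-1/2}]\}.$$

***Self-consistent approach.*** We first describe the mechanism informally. The proofs are in the Supplementary Material. The starting point is the exact identity

$$Y^e-\kappa Y^i=\frac{\beta^e_e}{\sqrt N}\sum_{\text{exc. spikes}}(x-\theta).\tag{1}$$

Inhibitory spikes do not appear in it. Balance forces the mean efficacy to equal $\theta$, but leaves its variance $V$ free. If $V>0$, the right-hand side contains a noise of order one.

Let $r$ and $r_i$ be the spike intensities per neuron, and let $m$ be the mean efficacy of the next excitatory spike. In model (P), a kick multiplies the intensity by $e^{z\delta}$. The same holds in model (O), because a kick compresses the phases near threshold by this factor. In both models the drift of $m$ has the form

$$c\,(1-r/\bar r)-D\,(m-\theta),\tag{2}$$

where $D$ is bounded and $\bar r$ varies slowly, starting from the balanced rate $\nu$. Define

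$$w=\ln\frac{\beta^i_ir_i}{\beta^i_er},\qquad y=\ln\frac r{\bar r}-kw,\qquad P=\frac{m-\theta}\varepsilon .\tag{3}$$

Inhibition quickly drives $w$ to zero, while $y$ follows the combination (1). In the fast time $\tau=t/\varepsilon$, the leading terms are

$$y'=b\nu e^yP,\qquad P'=c\,(1-e^y).\tag{4}$$

The inverse rate $\zeta=e^{-y}\simeq\nu/r$ then obeys Newton's equation

$$\zeta''=-\Omega^2\,\frac{dW}{d\zeta},\qquad W=\zeta-1-\ln\zeta,\qquad \Omega^2=bc\nu .\tag{5}$$

Its energy $W+\zeta'^2/2\Omega^2$ corresponds to the network variable

$$H=U(y)+K,\qquad U(y)=y+e^{-y}-1,\qquad K=\frac{b\bar r}{2c}P^2.\tag{6}$$

Strong coupling thus makes this mode fast, but leaves its damping of order one. The noise in (1) supplies energy at the rate

$$Q=\tfrac12\,b^2\nu V,$$

which does not decrease with $N$.

***Onset of the oscillation.*** In model (O), we draw the initial states $(\phi,x,\omega)$ independently of each other and of the graph, from one $N$-independent law per population. The frequency $\omega$ has a law $\mu$ with compact support in $(0,\infty)$, possibly a single point.

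For $n=0,1,2$, we assume that $\mathbb E[x^n;\,d\phi\mid\omega]$ has a density $\rho_n(\phi,\omega)$ that is bounded in $C^2((-\infty,1])$, uniformly in $\omega$. Only $n=0$ is needed for inhibitory neurons. If $p^e=p^i=1$, this regularity is needed only in a fixed neighbourhood of threshold. Put

$$F_{nl}=\int\omega^{l+1}(-\partial_\phi)^l\rho_n(1,\omega)\,\mu(d\omega),$$

with a superscript $i$ for the inhibitory population. The initial excitatory rate is $\nu=F_{00}>0$. We call the state *balanced* if

$$\beta^i_iF^i_{00}=\beta^i_e\nu,\qquad F_{10}=\theta\nu,\qquad \theta F_{01}-F_{11}=c\nu .\tag{7}$$

The first two equations are the balance conditions of [8]. The third says that $\dot m(0)=0$. The variance of the efficacy at threshold is $V=F_{20}/\nu-\theta^2$.

**Theorem 1.** *Start model (O) from such a balanced state, with $V>0$. Let $t_N\le1/\ln N$ and $N^{1/4}t_N\to\infty$. There are random $A_N\ge0$ and $\vartheta_N$ such that, uniformly for $\tau$ in any fixed interval $[0,L]$,*

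$$\frac{\hat\nu(t_N+N^{-1/4}\tau)}{\nu}=1+\sqrt{t_N}\,\big[A_N\cos(\Omega\tau+\vartheta_N)+o_P(1)\big].$$

*The variable $A_N^2$ converges in law to an exponential variable of mean $2Q$.*

*If $p^e=p^i=1$, the condition $t_N\le1/\ln N$ can be replaced by $t_N\to0$. In that case, for every $T>0$,*

$$\lim_{\eta\to0}\ \liminf_{N\to\infty}\ \mathbb P\Big(\sup_{t\le T}|\hat\nu(t)-\nu|>\eta\Big)=1.\tag{8}$$

Here $o_P$ and $O_P$ denote orders in probability. In the diluted network the amplitude reaches order $(\ln N)^{-1/2}$, which exceeds every negative power of $N$.

Under global coupling the theorem covers the stationary mean-field states. Take constant currents $C^a$ with $\omega+GZC^a$ uniformly positive on $[0,1]$, and spread each neuron uniformly in time along its cycle. At threshold one then has $-\omega\partial_\phi\rho_0=-zC^e\rho_0$ and $-\omega\partial_\phi\rho_1=-zC^e\rho_1-\gamma(\rho_0-\rho_1)$. The third condition in (7) therefore follows from the second. Moreover $V>0$ whenever the excitatory frequencies are not all equal. By (8), the network does not converge to such a balanced stationary state, even when it is sampled from it.

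***Mean firing rates and fluctuations.*** Model (P) can be followed until damping compensates heating. Set

$$\nu=\frac c{u\theta},\qquad V=\frac{\theta^2u^2\nu}{2\gamma+u(2-u)\nu},\qquad J=\frac{I_e-\kappa I_i}{1-\kappa}-k\ln\frac{\beta^i_i}{\beta^i_e}-\ln\nu .$$

Under Poisson firing at rate $\nu$, the stationary efficacy has mean $\theta$ and variance $V$. Define the friction

$$\Gamma(\zeta)=\gamma+u\nu\Big(\frac1\zeta-k^2\Big)+\frac{1+J+\ln\zeta}{\tau_m},$$

and, integrating over $\{W\le E\}$,

$$S(E)=\int\sqrt{2(E-W)}\,d\zeta,\qquad \bar\Gamma(E)=\frac1{S(E)}\int\Gamma\sqrt{2(E-W)}\,d\zeta .$$

**Theorem 2.** *Start model (P) from $r=\nu$, $r_i=\nu\beta^i_e/\beta^i_i$, and i.i.d. efficacies of mean $\theta$ and variance $V$. Define $H$ with $\bar r\equiv\nu$. Fix $T$ and $L$, and let $N\to\infty$.*

*(a) On $[0,T]$, $H$ converges in law to the unique solution of*

$$dE=\Big[Q-\frac{S(E)}{S'(E)}\bar\Gamma(E)\Big]dt+\sqrt{2Q\frac{S(E)}{S'(E)}}\;dB,\qquad E_0=0,\tag{9}$$

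*where $B$ is a Brownian motion. Almost surely, $E_t>0$ for all $t>0$.*

*(b) Uniformly in $t\le T$ and $\tau\in[0,L]$, we have $\hat\nu(t+N^{-1/4}\tau)=\nu/\zeta_t(\tau)+o_P(1)$, where $\zeta_t$ is a solution of (5) with energy $H(t)$.*

*(c) The spike trains of any fixed finite set of excitatory neurons converge to independent Poisson processes of rate $\nu$. Nevertheless, the number $n(t)$ of excitatory spikes per neuron satisfies*

$$\sqrt N\int_0^T(n(t)-\nu t)^2\,dt\ \Longrightarrow\ \frac{\nu^2}{\Omega^2}\int_0^T\frac{S(E_t)}{S'(E_t)}\,dt>0 .$$

*(d) As $t\to\infty$, the law of $E_t$ converges to the density*

$$\pi_J(E)\propto S'(E)\exp\Big(-\frac1Q\int_0^E\bar\Gamma\Big).\tag{10}$$

By (c), the population count fluctuates on the scale $N^{-1/4}$ instead of $N^{-1/2}$, although no fixed group of neurons reveals this in the limit.

The oscillation does not need an instability. For large $J$ the friction is positive everywhere, so (9) with $Q=0$ would relax to rest.

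The external currents have no effect on the limiting mean rate, but (10) gives

$$\pi_J(E)\propto\pi_0(E)\,e^{-JE/(Q\tau_m)},\qquad \frac{d\,\mathbb E_{\pi_J}[E]}{dJ}=-\frac{{\rm Var}_{\pi_J}(E)}{Q\tau_m}<0 .$$

A weak input is thus encoded in the strength of the rhythm, where it acts exactly as an inverse temperature.

***Robustness of the mechanism.*** In Theorem 1, the dilution, the response curve and the initial law affect $\Omega$ and $Q$ only through $b$, $\nu$ and $V$. The heating vanishes when $V=0$. This is the case for the identical periodic neurons of the self-consistent approximation in [8].

The theorems do not contradict the simulations of [8]. Their parameters and extrapolated rate give $\Omega\simeq2\ {\rm s}^{-1}$, hence a frequency of about 6 Hz at $N=128000$. This is comparable to the firing rate, so the time scales are not yet separated.

Three cases are not covered: pulses of fixed nonzero width, response curves with $Z(1)\ne0$ (including the leaky integrate-and-fire one), and the long-time regime of model (O).

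***Conclusions.*** Depression achieves balance by steering the effective coupling matrix to a singular one. Its null direction receives the fluctuations of the efficacies, and inhibition cannot cancel them. In both models this direction carries a fast oscillator with an $N$-independent heating rate. For Poisson neurons we have determined the resulting stationary law. Finding it for the diluted network of phase oscillators remains open.

## Supplementary Material

### Energy Balance

All processes below jump only at spikes. We write $\mathcal LX$ for the drift of $X$, so that $X-\int\mathcal LX\,dt$ is a martingale. A process is *slow* if it has a bounded derivative between spikes and jumps of size $O(\varepsilon^4)$. Constants never depend on $N$.

In this section we assume the following, up to a stopping time $\sigma\le T$.

- **(H1)** Excitatory and inhibitory spikes have intensities $Nr$ and $Nr_i$, and no two spikes coincide. The efficacy of an excitatory spike has conditional mean $m$, and $(x-\theta)^2$ has conditional mean $V_t$.
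- **(H2)** The processes $\ln r-zY^e$, $\ln r_i-zY^i$ and $\ln\bar r$ are slow.
- **(H3)** The process $m$ has jumps $O(\varepsilon^4)$ and drift (2), with $D$ bounded.
- **(H4)** The processes $\ln r$, $\ln r_i$, $\ln\bar r$ and $P$ are bounded, and $w(0)=0$.

By (3), $y-z(Y^e-\kappa Y^i)/(1-\kappa)$ is slow. Call its drift $f$, and put $f_1=\mathcal L\bar r/\bar r$. Both are bounded.

By (1), $y$ jumps by $b\varepsilon^2(x-\theta)+O(\varepsilon^4)$ at excitatory spikes and by $O(\varepsilon^4)$ at inhibitory ones. The jumps of $w$ are $O(\varepsilon^2)$, those of $P$ are $O(\varepsilon^3)$, and the total spike intensity is $O(\varepsilon^{-4})$. With $\lambda=z(1-\kappa)\beta^i_e>0$, and using $r=\bar re^{y+kw}$ and $\beta^e_e\theta=\kappa\beta^i_e$, we get

$$\begin{aligned}
\mathcal Ly&=\varepsilon^{-1}brP+f,\\
\mathcal LP&=\varepsilon^{-1}c\,(1-e^{y+kw})-DP,\\
\mathcal Lw&=\varepsilon^{-2}\lambda r\,(1-e^w-\varepsilon kP/\theta)+O(1).
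\end{aligned}\tag{11}$$

**Lemma 1.** *We have $\sup_{t\le\sigma}|w|=O_P(\varepsilon^{1/2})$. For $t\le\sigma$,*

$$H(t)=H(0)+\int_0^t\Big[\tfrac12b^2\bar rV_s+U'(y)f+\Big(\frac{2ck^2}\theta-2D+f_1\Big)K\Big]ds+M(t)+R(t).\tag{12}$$

*Here $R$ is continuous, with $\mathbb E\sup|R|=O(\varepsilon)$. The martingale $M$ has jumps $O(\varepsilon^2)$, and*

$$d\langle M\rangle/dt=b^2rV_t\,U'(y)^2+O(\varepsilon).\tag{13}$$

*Proof.* Since $w$ is bounded, $w(1-e^w)\le-w^2/C$. Equation (11), Taylor's formula and Young's inequality give

$$\mathcal Lw^2\le-\frac{w^2}{C\varepsilon^2}+C,\qquad \mathcal Lw^4\le-\frac{w^4}{C\varepsilon^2}+C\varepsilon^2 .$$

The first bound yields $\mathbb E\int_0^\sigma w^2dt=O(\varepsilon^2)$. By the second, $w^4+C\varepsilon^2(T-t)$, stopped at $\sigma$, is a nonnegative supermartingale. The maximal inequality then gives the bound on $\sup|w|$.

Next expand $\mathcal LH$. The terms of order $\varepsilon^{-1}$ add up to

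$$\varepsilon^{-1}b\bar rP\big[(e^y-1)e^{kw}+1-e^{y+kw}\big]=\varepsilon^{-1}b\bar rP\,(1-e^{kw}).$$

The second-order term in $y$ is $\frac12e^{-y}b^2rV_t+O(\varepsilon^2)$. All other higher-order terms are $O(\varepsilon^2)$. Since $|w|\le\varepsilon+w^2/\varepsilon$,

$$\mathcal LH=\tfrac12b^2\bar rV_t+U'(y)f+(f_1-2D)K-\varepsilon^{-1}bk\bar rPw+O(\varepsilon+w^2/\varepsilon).$$

To handle the singular term, let $\Psi=Pwe^{-y}$. Then $\mathcal L\Psi=Pe^{-y}\mathcal Lw+O(1+|w|/\varepsilon)$, so

$$\varepsilon\mathcal L\Psi=-\lambda\bar r\big(\varepsilon^{-1}Pw+kP^2/\theta\big)+O(\varepsilon+w^2/\varepsilon).$$

Consequently

$$-\varepsilon^{-1}bk\bar rPw=\frac{2ck^2}\theta K+\frac{bk}\lambda\,\varepsilon\mathcal L\Psi+O(\varepsilon+w^2/\varepsilon).$$

The process $\Psi$ is bounded and its martingale part has bounded bracket. Hence $\mathbb E\sup_t|\int_0^t\varepsilon\mathcal L\Psi\,ds|=O(\varepsilon)$. Also $\mathbb E\int_0^\sigma(\varepsilon+w^2/\varepsilon)\,dt=O(\varepsilon)$. This proves (12), with $M$ the martingale part of $H$.

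Finally, $H$ jumps by $U'(y)b\varepsilon^2(x-\theta)+O(\varepsilon^3)$ at excitatory spikes and by $O(\varepsilon^3)$ at inhibitory ones. This gives (13). ∎

**Lemma 2.** *Fix $L$ and let $\Delta=\sup_{s\le\sigma}|\bar r-\nu|$. Let $(y_t,P_t)(\tau)$ solve (4) from the initial point $(y,P)(t)$. On the event $t+\varepsilon L+\varepsilon^2\le\sigma$, the quantity*

$$\sup_{0\le\tau\le L}\Big\{|(y,P)(t+\varepsilon\tau)-(y_t,P_t)(\tau)|+|\hat\nu(t+\varepsilon\tau)-\nu e^{y_t(\tau)}|\Big\}$$

*is at most $C\Delta+O_P(\varepsilon^{1/2})$ at any deterministic time $t$, which may depend on $N$. It is at most $C\Delta+O_P(\varepsilon^{1/4})$ uniformly in $t$.*

*Proof.* In the time $\tau$, the drift of $(y,P)$ differs from the vector field (4) by $O(\varepsilon+|w|+\Delta)$. Over a window of length $\varepsilon L$, the martingale parts have bracket $O(\varepsilon)$ and jumps $O(\varepsilon^2)$. By Burkholder's inequality, their maximal increment has fourth moment $O(\varepsilon^2)$. It is therefore $O_P(\varepsilon^{1/2})$ on one window, and $O_P(\varepsilon^{1/4})$ on all $O(1/\varepsilon)$ windows. Gronwall's lemma gives the claim for $(y,P)$.

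The difference $\hat\nu(t)-\varepsilon^{-2}\int_t^{t+\varepsilon^2}r\,ds$ is $\varepsilon^2$ times an increment of the compensated spike count. Its maximum over one bin has fourth moment $O(\varepsilon^4)$. Its maximum over all $O(\varepsilon^{-2})$ bins is thus $O_P(\varepsilon^{1/2})$. A bin has length $\varepsilon$ in the time $\tau$, and $r=\bar re^{y+kw}$. The claim for $\hat\nu$ follows. ∎

We shall use the following standard criterion [16, Theorem 7.4.1]. Let $X_N=X_N(0)+B_N+M_N$, where $X_N(0)\to0$ in probability, $M_N$ is a local martingale, and $B_N$ and $\langle M_N\rangle$ are continuous. Let $a_1$ and $a_2\ge0$ be continuous functions such that $dX=a_1(X)dt+\sqrt{a_2(X)}\,dB$ is well posed and does not explode. Suppose that for each $\Lambda$, until $|X_N|$ exceeds $\Lambda$, the jumps of $X_N$ are uniformly $o(1)$ and

$$B_N-\int a_1(X_N)\,dt\to0,\qquad \langle M_N\rangle-\int a_2(X_N)\,dt\to0$$

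uniformly in probability. Then $X_N$ converges in law to the solution started at $0$. An additional stopping time is harmless if the probability that it comes first tends to zero.

### Phase Oscillators

We first study the *one-shot network*, in which only the first spike of each neuron is transmitted and counted. It coincides with model (O) until some neuron fires twice.

**Spike intensities.** Use the filtration generated by the times, emitters and efficacies of the spikes. Attach to each neuron its initial state and its incoming edges. These data are independent across neurons.

A given spike history imposes a separate condition on the data of each neuron: it either fired as prescribed or has not yet fired. By induction over the spikes, the neurons that have not fired are conditionally independent, each conditioned only on not having fired. Each presynaptic neuron transmits at most once, so each spike uses a new edge.

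Let $\rho_n(t)$ be the moment densities of a test neuron that receives each observed spike independently with the appropriate probability $p$, and is killed at threshold. Let $q_a$ be its survival probability in population $a$, and $n_a$ the fraction of that population that has fired. Then (H1) holds with

$$r=\frac{1-n_e}{q_e}F_{00},\qquad r_i=\frac{1-n_i}{q_i}F^i_{00},\qquad m=\frac{F_{10}}{F_{00}},\qquad V_t=\frac{F_{20}}{F_{00}}-2\theta m+\theta^2 .$$

Kicks fix the point $\phi=1$, so they trigger no spikes and leave $q_a$ unchanged.

Between spikes, $\partial_t\rho_n=-\omega\partial_\phi\rho_n+n\gamma(\rho_{n-1}-\rho_n)$. Hence $\dot q_e=-F_{00}$ and

$$\dot F_{nl}=F_{n,l+1}+n\gamma(F_{n-1,l}-F_{nl}),\qquad l=0,1.\tag{14}$$

At a spike, $\rho_n$ becomes $(1-p)\rho_n+p\,(\rho_n\circ\Phi_{-\delta})\,\Phi'_{-\delta}$. The assumptions on $Z$ give $\Phi'_{-\delta}(1)=e^{z\delta}$ and $\Phi''_{-\delta}(1)=0$. For $l=0,1$, the quantity $F_{nl}$ is therefore multiplied by

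$$1-p+pe^{(l+1)z\delta}=\exp\big[(l+1)zp\delta+O(\varepsilon^4)\big].\tag{15}$$

The same formulas hold for the inhibitory population. In particular, $m$ and $V_t$ do not jump. Define

$$\bar r=\frac{c\,rF_{00}}{mF_{01}-F_{11}} .$$

By (14), $\dot m=\gamma(1-m)-cr/\bar r$, which is (2) with $D=\gamma$. By (15), the jumps of $\ln r-zY^e$, $\ln r_i-zY^i$ and $\ln\bar r$ are $O(\varepsilon^4)$. By (7), initially $\bar r=\nu$ and $y=P=w=0$.

**Bounds on the densities.** We claim that the $F_{nl}$ with $l\le2$ stay bounded for $t\le1$, as long as $|Y^a|\le2$. Let $\tilde\rho_n$ be the image of $\rho_n$ under $\Phi_{-Y^a}$. Let $\mathbf j(\phi)$ be the vector of derivatives of order at most two of the $\tilde\rho_n$, and let $\|\mathbf j\|$ be the supremum of its Euclidean norm over $\phi\le1$.

Between spikes, $\tilde\rho_n$ is transported with the positive velocity $\omega/\Phi'_{Y^a}$, which has bounded derivatives. Along characteristics, $\mathbf j$ solves a linear equation with bounded coefficients. So $\|\mathbf j\|$ grows at a bounded exponential rate.

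At a spike, $\tilde\rho_n$ is replaced by the expectation of its image under $\Phi_\xi$, where $\xi=(\chi-p)\delta$ and $\chi$ is Bernoulli of mean $p$. Thus $\mathbf j(\phi)$ becomes $\mathbb E[\mathsf T_\xi(\phi)\,\mathbf j(\Phi_{-\xi}\phi)]$, with matrices $\mathsf T_\xi=\mathrm{Id}+\xi\,\mathsf T^{(1)}(\phi)+O(\xi^2)$, uniformly in $\phi$. Since $\xi$ is centred, every unit vector $v$ satisfies

$$\mathbb E|\mathsf T_\xi^\top v|\le\big(\mathbb E|\mathsf T_\xi^\top v|^2\big)^{1/2}\le1+C/N .$$

Each spike therefore multiplies $\|\mathbf j\|$ by at most $1+C/N$. There are at most $2N$ spikes, which proves the claim.

If $p^e=p^i=1$, then $\xi=0$. For short times, only characteristics starting near threshold can reach it, so regularity there suffices.

Now choose $t_*>0$ small enough for these bounds to apply and to ensure $q_a\ge1/2$. Let $\sigma$ be the minimum of $t_*$ and the first time at which one of the following happens:

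- $|Y^e|$, $|Y^i|$ or $|P|$ exceeds $1$;
- $n_e$ or $n_i$ exceeds $1/2$;
- $r$, $r_i$ or $\bar r$ differs from its initial value by a factor of $2$.

Up to $\sigma$, the quantities $F_{00}$, $F^i_{00}$ and $mF_{01}-F_{11}$ are bounded away from zero. By (14), conditions (H1)–(H4) hold and $V_t$ is Lipschitz.

**Proof of Theorem 1.** Steps 1–3 concern the one-shot network and use only $\varepsilon\ll t_N\ll1$.

*Step 1: localization.* Let $\sigma_\Lambda=\sigma\wedge2t_N\wedge\inf\{t:H>\Lambda t_N\}$. Up to this time, $y$ and $P$ are $O(\sqrt{t_N})$, and $w=O_P(\varepsilon^{1/2})$. Moreover $n_a$, $\bar r-\nu$ and $V_t-V$ are $O_P(t_N)$.

Hence $\ln r$ and $\ln r_i$ change by $o_P(1)$. By (H2), so do $Y^e$ and $Y^i$. It follows that $\sigma>\sigma_\Lambda$ with probability tending to one.

*Step 2: the energy.* Up to $\sigma_\Lambda$, the integrand in (12) is $Q+o_P(1)$, and $R=o_P(t_N)$. By (13),

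$$\langle M\rangle_t=2Q\int_0^ty^2ds+o_P(t_N^2).$$

From (11),

$$\varepsilon\mathcal L(yP)=c\,(2K-y^2)+O\big(t_N^{3/2}+\sqrt{t_N}\,|w|+\varepsilon\big).$$

The process $\varepsilon yP$ is $O(\varepsilon t_N)$, and its martingale part has bracket $O(\varepsilon^2t_N^2)$. Integration gives $\int_0^t(2K-y^2)\,ds=o_P(t_N^2)$, uniformly in $t\le\sigma_\Lambda$. Since $H=y^2/2+K+O(t_N^{3/2})$, we conclude that

$$\langle M\rangle_t=2Q\int_0^tH\,ds+o_P(t_N^2).$$

By the criterion, $H(st_N)/t_N$ converges for $s\in[0,2]$ to the solution of $dX=Q\,ds+\sqrt{2QX}\,dB$ with $X_0=0$. This process is $Q/2$ times the squared modulus of a planar Brownian motion. Thus $X_1$ is exponential with mean $Q$.

*Step 3: the rate.* Apply Lemma 2 at $t=t_N$. Its error is $O_P(t_N+\varepsilon^{1/2})=o_P(\sqrt{t_N})$. Linearizing (4) gives

$$y_{t_N}(\tau)=\sqrt{2H(t_N)}\,\cos(\Omega\tau+\vartheta_N)+O_P(t_N).$$

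The stated expansion follows, with $A_N^2=2H(t_N)/t_N$.

*Step 4: no neuron fires twice.* Let $Y_j$ be the sum of the kicks actually received by neuron $j$ of population $a$. Use now the filtration that reveals all initial states at time $0$, and the outgoing edges of each neuron when it fires. Then $Y_j-Y^a$, indexed by the spikes, is a martingale with increments $O(N^{-1/2})$.

With probability tending to one, there are at most $CNt_N$ spikes before $2t_N$. Over that many spikes, Azuma's inequality and $t_N\le1/\ln N$ give

$$\mathbb P\big(\max|Y_j-Y^a|>d\big)\le2e^{-d^2/(C't_N)}\le2N^{-d^2/C'} .$$

Choose $d^2=2C'$. With probability tending to one, $|Y_j|\le d+1$ for all $j$ and all $t\le2t_N$. Under global coupling this holds for any $t_N\to0$, because $Y_j=Y^a$.

Between the spikes of neuron $j$, the variable $\Phi_{-Y_j}(\phi_j)$ is continuous and has bounded speed. After a reset, its distance from $1$ is bounded below. Two spikes of the same neuron are therefore separated by a time bounded below independently of $N$. So, with probability tending to one, the two networks agree up to $2t_N$.

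*Step 5: proof of (8).* Suppose (8) fails. Then along a subsequence there are $\eta_N\to0$, with $\eta_N\ge N^{-1/8}$, such that $\mathbb P(\sup_{t\le T}|\hat\nu-\nu|\le\eta_N)$ stays bounded away from zero. Take $t_N=\eta_N$. The expansion gives an oscillation of amplitude $\nu A_N\sqrt{\eta_N}$, and the limit law of $A_N$ has no atom at zero. This is a contradiction. ∎

### Poisson Neurons

**Proof of Theorem 2.** The finite network does not explode. Indeed, the efficacies of all excitatory spikes up to time $t$ sum to at most $N(1+\gamma t)/u$. This bounds $h_e$ from above. The excitatory count is then finite, which bounds $h_i$ from above.

Here $r=e^{h_e}$, $r_i=e^{h_i}$, and $m$ is the empirical mean of the efficacies. Its drift is

$$\gamma(1-m)-urm=c\,(1-r/\nu)-(\gamma+ur)(m-\theta).\tag{16}$$

Stop when $H>\Lambda$, $|w|>1$ or $t=T+1$. Then (H1)–(H4) hold, with

$$\bar r=\nu,\qquad D=\gamma+ur,\qquad f=(J-y)/\tau_m,\qquad f_1=0 .$$

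By Lemma 1, the condition on $w$ comes first with vanishing probability. Also $P(0)=O_P(\varepsilon)$, so $H(0)\to0$ in probability.

*Step 1: the variance.* The martingale part of $m$ is $O_P(\varepsilon^2)$. Integrating (16) gives, uniformly in $t$,

$$\int_0^t(r-\nu)\,ds=-\frac{\varepsilon\nu}c\Big[P(t)-P(0)+\int_0^tDP\,ds\Big]+O_P(\varepsilon^2)=O_P(\varepsilon).\tag{17}$$

The empirical second moment $m_2$ has drift $2\gamma(m-m_2)-u(2-u)rm_2$. Its martingale part is $O_P(\varepsilon^2)$, and its total variation is $O_P(1)$. Integration by parts and (17) give $\int_0^t(r-\nu)m_2\,ds=O_P(\varepsilon)$.

By Gronwall's lemma, $m_2$ stays within $O_P(\varepsilon)$ of $2\gamma\theta/[2\gamma+u(2-u)\nu]=\theta^2+V$. Hence $V_t\to V$ uniformly in probability.

*Step 2: averaging.* The substitution $W(\zeta)=v^2/2$, with $v$ of the sign of $\zeta-1$, is a smooth diffeomorphism of $(0,\infty)$ onto $\mathbb R$. It gives

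$$S(E)=2E\int_{-1}^1\sqrt{1-s^2}\;\frac{d\zeta}{dv}\big(s\sqrt{2E}\big)\,ds,$$

and a similar formula for $S\bar\Gamma$. The integrals are smooth even functions of $\sqrt E$. Hence $S$ and $S\bar\Gamma$ are smooth on $[0,\infty)$, with $S(0)=0$ and $S'>0$. The orbits of (5) are periodic, with period $2S'(E)/\Omega$, which is bounded for bounded $E$.

For a continuous function $\psi(y,P)$, let $\langle\psi\rangle_E$ be its time average on the orbit of energy $E$. Cut time into windows of length $\varepsilon L$ and apply Lemma 2. Uniformly in $t$,

$$\int_0^t\psi(y,P)\,ds=\int_0^t\langle\psi\rangle_{H(s)}\,ds+O(1/L)+o_P(1).\tag{18}$$

Since $L$ is arbitrary, the whole error is $o_P(1)$.

*Step 3: the coefficients.* On an orbit, $2K=\zeta'^2/\Omega^2=2(E-W)$. Therefore $\langle2K\rangle=S/S'$ and $\langle2K\Gamma\rangle=S\bar\Gamma/S'$. For smooth $\varphi$, averaging the time derivative of $\varphi(\zeta)\zeta'$ gives

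$$\Big\langle\varphi\,\Big(1-\frac1\zeta\Big)\Big\rangle=\Big\langle2K\,\frac{d\varphi}{d\zeta}\Big\rangle .$$

Note that $U'(y)=1-\zeta$. The choices $\varphi=\zeta-1$ and $\varphi=\zeta(J+\ln\zeta)$ yield

$$\langle e^yU'(y)^2\rangle=\langle2K\rangle,\qquad \langle U'(y)f\rangle=-\langle2K(1+J+\ln\zeta)\rangle/\tau_m .$$

Moreover $ck^2/\theta=u\nu k^2$ and $D=\gamma+u\nu/\zeta+O(|w|)$. By (18), the drift in (12) averages to $Q-S\bar\Gamma/S'$, and the bracket (13) averages to $2QS/S'$.

*Step 4: the limit equation.* The drift and the variance in (9) are locally Lipschitz on $[0,\infty)$, and we extend them as constants to $E<0$. The Yamada–Watanabe theorem [17] gives uniqueness. The scale and speed densities are proportional to

$$\frac1S\exp\Big(\frac1Q\int_0^E\bar\Gamma\Big)\qquad\text{and}\qquad S'\exp\Big(-\frac1Q\int_0^E\bar\Gamma\Big).$$

The friction $\Gamma$ is bounded below and tends to infinity with $\zeta$. For large $E$, $S(E)$ is of order $E^{3/2}$, while any bounded range of $\zeta$ contributes only $O(\sqrt E)$ to it. Thus $\bar\Gamma(E)\to\infty$.

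It follows that the scale density is non-integrable at both $0$ and $\infty$, and that the speed density is integrable. The solution leaves $0$ at once, because the drift there is $Q>0$. By the classification of one-dimensional diffusions [17], it never returns to $0$, does not explode, and converges in law to the normalized speed measure. This proves (d). The criterion now gives (a), which also allows us to remove the stopping at level $\Lambda$. Lemma 2 gives (b).

*Step 5: spike counts.* The spike count of excitatory neuron $j$ can be written as $\Pi_j(\int_0^tr\,ds)$, where the $\Pi_j$ are independent unit Poisson processes. By (17), the argument converges uniformly to $\nu t$. This proves the first assertion of (c).

For the second, $n(t)-\int_0^tr\,ds=O_P(\varepsilon^2)$. The function $(\gamma+u\nu e^y)P$ is odd in $P$, so its orbit average vanishes. Equations (17) and (18) then give, uniformly in $t\le T$,

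$$N^{1/4}\,(n(t)-\nu t)=-\frac\nu c\,P(t)+o_P(1).$$

Since $(\nu P/c)^2=2K\nu^2/\Omega^2$, a last application of (18), together with (a), completes the proof. ∎
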